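\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bdelta}{\boldsymbol{\delta}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\bfeta}{\boldsymbol{\eta}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\eff}{eff}

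\begin{document}

\title{The Number of Support Points Needed for Positive Maximin Efficiency in Clusterwise Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Information-based subdata selection concentrates observations near a few covariate values. For clusterwise linear regression, its justification assumes that the clusters separate at those values. We determine how many values are needed when the clusters may overlap in any way. Consider $G\ge2$ normal clusters and $p$ covariates, with arbitrary regression coefficients, mixing proportions bounded away from zero, and variances in a compact interval of positive numbers. We prove that the smallest number of support points of a design whose efficiency is bounded away from zero over all these parameter values is $pG^{p/(p+1)}$, up to absolute constant factors. Almost every design above the threshold has this property. The same threshold decides whether the conditional density can be estimated uniformly at the parametric rate. For normal covariates, we obtain a selection algorithm that uses no responses and whose information matrix, with probability tending to one, dominates a constant multiple of that of every other subdata of the same size, at all these parameter values simultaneously. The IBOSS algorithm does not have this property. Our bounds on the number of points are explicit, but the efficiency constants are not.
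\end{abstract}

\section{Introduction}

A large dataset often pools several populations, each with its own relationship between the response and the covariates. Clusterwise linear regression (CLR), the simplest of the Mixture-of-Experts models, describes such data by $G$ linear regressions and an unobserved label. Since fitting it to all observations is expensive, one would like to fit it to well-chosen subdata. The obstacle is that the information in an observation depends on the unknown parameters, and has no closed form.

The Information-Based Optimal Subdata Selection (IBOSS) algorithm of \citet{WYS} keeps the observations with extreme values of each of the $p$ covariates. \citet{LSY} carried it over to CLR models. They observed that, for a fixed parameter value satisfying a nondegeneracy condition, the clusters drift apart at the selected points as the full data size $N$ grows. The information lost through the missing labels then vanishes, and IBOSS attains the best possible order of information about the slopes. The complete-data information, which they use as a surrogate, also guides the selection method of \citet{YZS} for these models.

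With normal covariates, the clusters drift apart only at the rate $\sqrt{\log N}$. For any given $N$, there are therefore parameter values at which the clusters still overlap and the surrogate is misleading. This leaves a basic question. Can a selection that ignores the parameters be efficient at all of them, and if so, on how few covariate values can it concentrate? After rescaling, IBOSS concentrates on $2p$ values, whatever the number of clusters.

Earlier work on the number of covariate values has dealt with identifiability. The condition of \citet{Hennig} asks for $pG+1$ points in general position, and counting parameters as in \citet{Sontag} suggests the same order. With equal proportions and variances, identifiability amounts to recovering $G$ points from their projections. For $p=1$, \citet{MPS} showed that $O(\log G\log\log G)$ projections suffice; see \citet{Dym} and \citet{LS} for higher dimensions. In that noiseless problem injectivity already implies Lipschitz stability \citep{BHS}, so one might expect a design that identifies the model to be efficient up to a constant.

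The statistical effect of overlapping components has been studied by \citet{HK}, \citet{HN} and \citet{Doss} for mixtures without covariates, and by \citet{DDN} for mixtures of regressions under identifiability conditions on the covariate distribution. In optimal design, \citet{BD} showed for a class of nonlinear models that the number of support points of a maximin design grows without bound with the parameter range. To our knowledge, the number of support points needed for uniform efficiency in a mixture of regressions has not been determined.

We show that this number is of order
\[
p\,G^{p/(p+1)},
\]
with absolute constants, for all $p\ge1$ and $G\ge2$. We assume normal errors, proportions bounded away from zero, and variances bounded away from zero and infinity. The regression coefficients are unrestricted. Below the threshold, every design has maximin efficiency zero and a polynomially slower minimax rate for the conditional density. Above it, almost every design has positive maximin efficiency and attains the parametric rate. With one covariate the threshold is of order $\sqrt G$, far above the bound of \citet{MPS} and far below that of \citet{Hennig}. For normal covariates, the result yields a subdata algorithm that is optimal up to a constant factor uniformly in the parameters, whereas the worst-case efficiency of IBOSS tends to zero.

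Section~\ref{model} sets up the model and the notion of efficiency. The results are stated in Section~\ref{main} and illustrated in Section~\ref{examples}. Section~\ref{conclusion} lists open questions, and the Appendix contains the proofs.

\section{Clusterwise Linear Regression and Maximin Efficiency}\label{model}

For a covariate vector $\bz\in\R^p$, write $\bx=(1,\bz^T)^T$. Let $\phi(\cdot|\mu,\sigma^2)$ be the normal density. In a CLR model, the responses are independent given the covariates, with density
\begin{equation}\label{clr}
f_{\btheta}(y|\bz)=\sum_{g=1}^G\pi_g\,\phi(y|\bx^T\bbeta_g,\sigma_g^2).
\end{equation}
Throughout, $p\ge1$ and $G\ge2$. We fix $0<\underline\sigma<\overline\sigma<\infty$ and $0<\pi_0<1/G$, and take
\[
\Theta=\Big\{\btheta:\ \bbeta_g\in\R^{p+1},\ \ \underline\sigma\le\sigma_g\le\overline\sigma,\ \ \pi_g\ge\pi_0,\ \ \sum_g\pi_g=1\Big\}.
\]
Clusters may be arbitrarily far apart, arbitrarily close, or equal. Let $\bI(\bz,\btheta)$ be the Fisher information matrix of one observation at $\bz$ for the $q=G(p+3)-1$ free parameters.

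The design region $\cZ\subset\R^p$ is compact with nonempty interior. A design $\xi$ puts positive weights $\xi_i$, summing to one, on support points $\bt_1,\dots,\bt_K\in\cZ$. Its information matrix is $\bI(\xi,\btheta)=\sum_i\xi_i\bI(\bt_i,\btheta)$. Its \emph{maximin efficiency} is
\begin{equation}\label{eff}
\eff(\xi)=\max\big\{c\ge0:\ \bI(\xi,\btheta)\ge c\,\bI(\xi',\btheta)\ \text{ for all }\btheta\in\Theta\text{ and all designs }\xi'\big\},
\end{equation}
where matrices are compared in the Loewner order. Our object of study is
\[
K^*(p,G)=\text{the smallest number of support points of a design with }\eff(\xi)>0 .
\]

The D-criterion leads to the same number. Indeed, consider the parameter values with distinct $\bbeta_g$, for which the locally D-optimal information matrix $\bI^*$ is nonsingular. The D-efficiency of $\xi$ is at least $\eff(\xi)$ at each of them. Conversely, suppose that it is always at least $c>0$. The equivalence theorem \citep{KW} gives $\operatorname{tr}\{(\bI^*)^{-1}\bI(\xi',\btheta)\}\le q$ for every $\xi'$. The eigenvalues of $(\bI^*)^{-1}\bI(\xi,\btheta)$ are thus at most $q$ and have product at least $c^q$. Hence $\bI(\xi,\btheta)\ge(c/q)^q\bI(\xi',\btheta)$, and this extends to all of $\Theta$ by continuity.

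For subdata $\bdelta$ of size $k$ from full data with covariates $\bz_1,\dots,\bz_N$, put $\bI(\bdelta,\btheta)=\sum_{i\in\bdelta}\bI(\bz_i,\btheta)$. We define $\eff(\bdelta)$ as in \eqref{eff}, with all subdata of size $k$ as the competitors.

Points $\bt_1,\dots,\bt_K$ are called \emph{generic} if no nonzero polynomial with rational coefficients vanishes at their $Kp$ coordinates. Points drawn from a joint density are generic with probability one. Finally, we write
\[
\gamma=\frac p{p+1},\qquad c_p=\frac{p+1}{\{(p+1)!\}^{1/(p+1)}}<e .
\]

\section{Main results}\label{main}

\subsection{Bounding a mixture by its values on a design}

The difference of two densities of the form \eqref{clr} is a signed combination of $2G$ normal regressions. More generally, for real $w_1,\dots,w_n$, put
\begin{equation}\label{hdef}
\phi_g(y|\bz)=\phi(y|\bx^T\bbeta_g,\sigma_g^2),\qquad
h=\sum_{g=1}^nw_g\phi_g,\qquad
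\chi(\bz)=\int\frac{h(y|\bz)^2}{\sum_{g}\phi_g(y|\bz)}\,dy .
\end{equation}
Let $\kappa$ be the standard normal density. For a function $H$ of $y$, let $\|H\|_*=\|H*\kappa\|_2$ be the $L^2$ norm of its convolution with $\kappa$, so that $\|H\|_*\le\|H\|_2$. All of our upper bounds come from the following inequality.

\begin{theorem}\label{key}
Let $\bt_1,\dots,\bt_K$ be generic, with $K>c_p\{(p+3)n\}^{\gamma}$, and let $J\subset(0,\infty)$ be a compact interval. There are constants $C$ and $\eps_0>0$ such that
\begin{equation}\label{keyineq}
\sup_{\bz\in\cZ}\chi(\bz)\le C\sum_{i=1}^K\|h(\cdot|\bz_i)\|_*^2
\end{equation}
for all $w_g\in\R$, $\bbeta_g\in\R^{p+1}$ and $\sigma_g^2\in J$, and all $\bz_1,\dots,\bz_K$ with $\|\bz_i-\bt_i\|\le\eps_0$.
\end{theorem}

\subsection{Basic Strategy}

To see where the exponent comes from, let the variances be equal and let $\bbeta_g=\eps\bb_g$ with $\eps$ small. The term of order $\eps^m$ in \eqref{clr} depends on the parameters through $\sum_g\pi_g(\bx^T\bb_g)^m$, a polynomial of degree at most $m$ in $\bz$. For fixed $p$, the polynomials of orders $0,\dots,m$ have about $m^{p+1}$ coefficients together. We can thus vary them independently up to $m\approx G^{1/(p+1)}$. An efficient design has to detect every change in the last polynomial, and this takes about $m^p\approx G^{p/(p+1)}$ points.

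The main task is to show that no other way of merging or separating the clusters demands more points. If \eqref{keyineq} fails, we first produce an analytic curve of parameter values along which it fails. The leading term of the moment generating function along this curve contains a polynomial that vanishes on the design. Since the design is generic, $K$ of its coefficients are algebraically independent. Differentiating the whole curve with respect to these coefficients gives $K$ independent leading terms of the same degree. They belong to a space of dimension at most $(p+3)n$ that is closed under $p$ partial derivatives. Counting monomials shows that such a space has dimension at least $(K/c_p)^{1/\gamma}$.

\subsection{Main Theorems}

Call a set $\cT\subset\R^p$ of $K$ points \emph{deficient} if at least one of the following holds:
\begin{enumerate}
\item[(D1)] $K<\{(p+2)G/2\}^{\gamma}-1$;
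\item[(D2)] $K\le2p$;
\item[(D3)] $G\ge p+2$, and a nonzero polynomial of degree at most two vanishes on $\cT$.
\end{enumerate}
In the other direction, we use the condition
\begin{equation}\label{enough}
K>c_p\{(2p+6)G\}^{\gamma}.
\end{equation}

\begin{theorem}\label{support}
Consider Model \eqref{clr} with parameter space $\Theta$.
\begin{enumerate}
\item[(a)] If the support of $\xi$ is deficient, then $\eff(\xi)=0$.
\item[(b)] If the support of $\xi$ consists of $K$ generic points and \eqref{enough} holds, then $\eff(\xi)>0$.
\end{enumerate}
Consequently, there are absolute constants $0<a_1<a_2$ such that
\[
a_1\,p\,G^{p/(p+1)}\le K^*(p,G)\le a_2\,p\,G^{p/(p+1)}\qquad\text{for all }p\ge1,\ G\ge2 .
\]
Moreover, for fixed $p$,
\begin{equation}\label{asymp}
c_p(p+2)^{\gamma}\le\liminf_{G\to\infty}\frac{K^*(p,G)}{G^{\gamma}}\le\limsup_{G\to\infty}\frac{K^*(p,G)}{G^{\gamma}}\le c_p(2p+6)^{\gamma}.
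\end{equation}
\end{theorem}

When clusters nearly coincide, the inverse information matrix need not describe the error of any estimator. The next theorem shows that the threshold also governs the actual risk. Let $H^2(f,f')=\int(\sqrt f-\sqrt{f'})^2dy$. For $k$ independent responses observed at given covariate values in $\cZ$, define
\[
\mathcal R_k=\inf_{\hat f}\ \sup_{\btheta\in\Theta}\ \mathbb E_{\btheta}\sup_{\bz\in\cZ}H^2\big(\hat f(\cdot|\bz),f_{\btheta}(\cdot|\bz)\big),
\]
where the infimum is over all estimators of the conditional density. No choice of covariate values makes $\mathcal R_k$ of smaller order than $1/k$, because $\Theta$ contains a normal location family.

\begin{theorem}\label{risk}
Consider Model \eqref{clr} with parameter space $\Theta$.
\begin{enumerate}
\item[(a)] Let $\cT\subset\cZ$ be deficient. There are $c>0$ and an integer $m\ge1$ such that, for every $k$, $\mathcal R_k\ge c\,k^{-m/(m+1)}$ whenever all $k$ covariate values lie in $\cT$.
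\item[(b)] Let $\bt_1,\dots,\bt_K\in\cZ$ be generic and let \eqref{enough} hold. There are $C$ and $\eps_0>0$ such that, for every $k=Kr$, $\mathcal R_k\le C/k$ whenever the covariate values form $K$ groups of size $r$, with the $i$th group within distance $\eps_0$ of $\bt_i$.
\end{enumerate}
\end{theorem}

Theorem~\ref{key} allows the points to be perturbed and the coefficients to be arbitrarily large. These two features let us apply it to subdata from a covariate cloud that expands with $N$.

\begin{algorithm}\label{alg}
Fix $\rho\in(0,1)$ and an integer $K$ satisfying \eqref{enough}. Let the subdata size be $k=Kr$.
\begin{enumerate}
\item Draw targets $\bt_1,\dots,\bt_K$ independently and uniformly from $\{\bt\in\R^p:\|\bt\|<\rho\}$.
\item With $\bar\bz$ and $\mathbf S$ the sample mean and covariance matrix of the covariates, compute
\[
\bu_j=\frac{\mathbf S^{-1/2}(\bz_j-\bar\bz)}{\max_l\|\mathbf S^{-1/2}(\bz_l-\bar\bz)\|},\qquad j=1,\dots,N .
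\]
\item For $i=1,\dots,K$ in turn, add to the subdata the $r$ unselected observations whose $\bu_j$ are nearest to $\bt_i$.
\end{enumerate}
\end{algorithm}

The algorithm takes $O(NpK)$ operations and needs neither responses nor a pilot estimate.

\begin{theorem}\label{subdata}
Consider Model \eqref{clr} with parameter space $\Theta$. Let $\bz_1,\dots,\bz_N$ be iid normal with a nonsingular covariance matrix, and let $N\to\infty$ with $p$ and $G$ fixed.
\begin{enumerate}
\item[(a)] Let $\bdelta^*$ be selected by Algorithm~\ref{alg}, with $k\le N^{1-\rho^2}$. For almost every draw of the targets, there are $c>0$ and $C$, not depending on $N$ or $k$, such that the following hold with probability tending to one. First,
\[
\bI(\bdelta^*,\btheta)\ge c\,\bI(\bdelta,\btheta)\qquad\text{for all }\btheta\in\Theta\text{ and all subdata }\bdelta\text{ of size }k .
\]
Second, an estimator $\hat\btheta$ that uses only the selected responses satisfies
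\[
\sup_{\btheta\in\Theta}\mathbb E_{\btheta}\Big[\max_{j\le N}H^2\big(f_{\hat\btheta}(\cdot|\bz_j),f_{\btheta}(\cdot|\bz_j)\big)\,\Big|\,\bz_1,\dots,\bz_N\Big]\le\frac Ck .
\]
\item[(b)] Let $\bdelta$ be subdata of size $k\le N^{1-\rho^2}$ such that $\max_{j\in\bdelta}\operatorname{dist}(\bu_j,\cT)\to0$ in probability for a fixed deficient set $\cT$. Then $\eff(\bdelta)\to0$ in probability. In particular, this holds for IBOSS subdata of any fixed size.
\end{enumerate}
\end{theorem}

\noindent\textbf{Remark:} The competitor in Part (a) may be chosen with knowledge of $\btheta$, and the comparison uses the exact information matrix. Part (b) does not contradict the theorems of \citet{LSY}, in which $\btheta$ is held fixed. The parameter values at which IBOSS fails depend on $N$ and have slopes of order $(\log N)^{-1/2}$.

\section{Examples}\label{examples}

\emph{One covariate.} For $p=1$, Theorem~\ref{support} gives
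\[
(\sqrt6-o(1))\sqrt G\le K^*(1,G)\le4\sqrt G+1 .
\]
Thus a mixture of $G$ lines can be estimated uniformly at the parametric rate from $O(\sqrt G)$ covariate levels, although the condition of \citet{Hennig} requires $G+1$ levels.

\emph{Ten covariates and five clusters.} These are the dimensions in the simulations of \citet{LSY}. Lemma~\ref{lower} below, with $m=2$, shows that positive maximin efficiency needs at least $38$ support points. With normal covariates, IBOSS concentrates on $20$.

\emph{Maximizing the surrogate.} Let $\cZ$ be a ball. Maximizing the determinant of the complete-data information is the D-optimal design problem for a single linear regression, and its solutions are supported on the boundary sphere. By (D3), when $G\ge p+2$ all of them have maximin efficiency zero, however many support points they have. Solving the surrogate problem more accurately therefore does not remove the difficulty.

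\section{Conclusions and Future Work}\label{conclusion}

For normal CLR models with proportions bounded below and variances in a compact interval, order $pG^{p/(p+1)}$ covariate values are necessary and sufficient both for positive maximin efficiency and for the uniform parametric rate. Random points achieve this order, and for normal covariates they lead to a subdata algorithm with a guarantee that holds for every degree of overlap.

Several questions remain. The constants in our upper bounds on information and risk come from a compactness argument. They depend on $p$, $G$, $\Theta$, the region and the points, and the efficiency that they guarantee may be small. It would be useful to know how the best maximin efficiency grows once $K$ passes the threshold. The two constants in \eqref{asymp} differ, by a factor less than $8/3$, and we do not know whether the limit exists. Theorem~\ref{subdata} uses the fact that a rescaled normal sample fills a ball, so it does not cover lognormal covariates. Finally, we have not treated gates that depend on the covariates or experts that are not normal.

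\appendix

\section{Leading Terms of Moment Generating Functions}

Let $\tau$ and $\bzeta=(\zeta_1,\dots,\zeta_p)$ be variables. For $\alpha\in\{0,1,\dots\}^p$, let $|\alpha|=\sum_l\alpha_l$. The first lemma is a count in the spirit of Macaulay's bound on Hilbert functions.

\begin{lemma}\label{count}
Let $\cM$ be a finite set of monomials such that $\tau^j\bzeta^{\alpha}\in\cM$ and $\alpha'\le\alpha$ coordinatewise imply $\tau^j\bzeta^{\alpha'}\in\cM$. If $\cM$ contains $K$ monomials of the same total degree, then $K\le c_p|\cM|^{\gamma}$.
\end{lemma}

\begin{proof}
Write these monomials as $\tau^{m-|\alpha|}\bzeta^\alpha$ with $\alpha\in\mathcal A$ and $|\mathcal A|=K$. Let $n_s=\binom{s+p-1}{s}$ be the number of multi-indices with $|\alpha|=s$.

Take any set of multi-indices of size $s\ge1$. Let each member $\alpha$ send mass $\alpha_l/s$ to the multi-index obtained by lowering its $l$th entry by one. Each member sends total mass one. Each multi-index of size $s-1$ receives at most $(s-1+p)/s=n_s/n_{s-1}$. The multi-indices that receive mass therefore form at least as large a fraction of level $s-1$ as the original set does of level $s$.

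Iterating, the number of multi-indices lying below some member of $\mathcal A_s=\{\alpha\in\mathcal A:|\alpha|=s\}$, members included, is at least
\[
|\mathcal A_s|\,\frac{n_0+\dots+n_s}{n_s}=|\mathcal A_s|\,\frac{s+p}{p}.
\]
Different values of $s$ carry different powers of $\tau$. Hence
\[
p\,|\cM|\ge\sum_{\alpha\in\mathcal A}(|\alpha|+p)\ge\int_{\mathcal A+[0,1]^p}(y_1+\dots+y_p)\,d\mathbf y .
\]
Among subsets of the positive orthant with volume $K$, the integral is smallest for the simplex $\{\sum_ly_l\le(p!K)^{1/p}\}$, where it equals $K(p!K)^{1/p}p/(p+1)$. Rearranging gives the claim.
\end{proof}

The next lemma is the core of the upper bound. Differentiation with respect to the position of a general point is a known device in algebraic geometry \citep{EKL}. Lowest-order terms of spaces closed under differentiation are used in interpolation \citep{dBR} and in polynomial identity testing \citep{FGS}.

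\begin{lemma}\label{algebra}
Let $w_g$, $s_g$ and $\beta_{g0},\dots,\beta_{gp}$, for $g=1,\dots,n$, belong to the ring $\R[[\eps]]$ of formal power series. Put
\[
e_g=\exp\Big(\beta_{g0}\tau+\sum_{l=1}^p\beta_{gl}\zeta_l+s_g\tau^2\Big),\qquad
\Phi=\sum_{g=1}^nw_ge_g\in\R[[\eps,\tau,\bzeta]].
\]
Suppose that $\Phi=\eps^\nu\Phi_0(\tau,\bzeta)+O(\eps^{\nu+1})$ with $\Phi_0\neq0$, and that $\Phi_0(\tau,\tau\bt_i)=0$ for generic points $\bt_1,\dots,\bt_K$. Then $K\le c_p\{(p+3)n\}^{\gamma}$.
\end{lemma}

\begin{proof}
Let $T$ be the nonzero homogeneous part of $\Phi_0$ of lowest degree, say $m$. Then $T(1,\cdot)$ is a nonzero polynomial that vanishes at every $\bt_i$. Let $F$ be the field generated over $\Q$ by the coefficients of $T$. Adjoining the coordinates of one $\bt_i$ to $F$ raises the transcendence degree by at most $p-1$. After all $K$ points are adjoined, the transcendence degree over $\Q$ is at least $Kp$. So $F$ has transcendence degree at least $K$, and $T$ has $K$ algebraically independent coefficients $b_1,\dots,b_K$.

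Choose derivations $D_1,\dots,D_K$ of the field $\R$ with $D_jb_j=1$ and $D_jb_l=0$ for $l\ne j$. Such derivations exist because a derivation can be prescribed freely on a transcendence basis and extends to algebraic extensions in characteristic zero. Let them act on power series coefficient by coefficient. They are then derivations of $\R[[\eps,\tau,\bzeta]]$, and $D_j\exp(U)=(D_jU)\exp(U)$ for every series $U$ without constant term. By the choice of the $D_j$, the forms $D_1T,\dots,D_KT$ are linearly independent over $\R$.

Let $W$ be the $\R[[\eps]]$-module generated by the $(p+3)n$ series
\[
e_g,\quad\tau e_g,\quad\tau^2e_g,\quad\zeta_1e_g,\ \dots,\ \zeta_pe_g\qquad(g=1,\dots,n).
\]
The product rule shows that $D_j\Phi\in W$ for every $j$, and that $W$ is closed under each $\partial/\partial\zeta_l$. Define the real vector space
\[
W_0=\big\{\Psi_0\in\R[[\tau,\bzeta]]:\ \text{some element of }W\text{ equals }\eps^\nu\Psi_0+O(\eps^{\nu+1})\big\}.
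\]
It is closed under each $\partial/\partial\zeta_l$ and contains $D_1\Phi_0,\dots,D_K\Phi_0$.

Elements of $W$ whose terms $\Psi_0$ are independent over $\R$ are independent over $\R[[\eps]]$. To see this, divide a relation by the lowest power of $\eps$ in its coefficients and compare the terms in $\eps^\nu$. It follows that $\dim W_0\le(p+3)n$.

Order the monomials in $(\tau,\bzeta)$ by total degree, with ties broken lexicographically. Let $\cM$ be the set of smallest monomials of the nonzero elements of $W_0$. Gaussian elimination gives $|\cM|=\dim W_0$. If the smallest monomial of $\Psi_0$ is divisible by $\zeta_l$, then its quotient by $\zeta_l$ is the smallest monomial of $\partial\Psi_0/\partial\zeta_l$. So $\cM$ has the closure property of Lemma~\ref{count}.

Finally, $D_j\Phi_0$ equals $D_jT$ plus terms of higher degree. These $K$ series therefore span a $K$-dimensional space in which every nonzero element has lowest degree exactly $m$. Thus $\cM$ contains $K$ monomials of degree $m$, and Lemma~\ref{count} completes the proof.
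\end{proof}

\section{The proofs of main results}

We first prove Theorem~\ref{key} near a fixed parameter value, in a stronger form. For that theorem we may enlarge $\cZ$, so we assume in Lemma~\ref{local} and in the proof of Theorem~\ref{key} that all $\bt_i$ are interior to $\cZ$.

Write $\lambda=(\bbeta_g,\sigma_g^2)_{g\le n}$ and fix a value $\lambda^*$ with positive variances. Partition $\{1,\dots,n\}$ into \emph{blocks} $S$, putting two indices in the same block when their pairs $(\bbeta_g^*,\sigma_g^*)$ agree. Let $\sigma_S$ be the common value of $\sigma^*_g$ on $S$, and choose an index $g(S)\in S$. Define
\[
h_S=\sum_{g\in S}w_g\phi_g,\qquad
\psi_S(y|\bz)=\phi\big(y\,\big|\,\bx^T\bbeta_{g(S)},\tfrac34\sigma_S^2\big),\qquad
V(\bz)=\sum_S\int\frac{h_S(y|\bz)^2}{\psi_S(y|\bz)}\,dy .
\]
The quantity $V$ depends on the regression coefficients only through their differences within blocks. When the variances are close to those of $\lambda^*$, it is finite and $\psi_S\le2\phi_{g(S)}$. In that case
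\begin{equation}\label{chiV}
\chi(\bz)\le2n\,V(\bz).
\end{equation}

\begin{lemma}\label{local}
Let $\bt_1,\dots,\bt_K$ be generic, with $K>c_p\{(p+3)n\}^\gamma$. There is a constant $C$ such that
\[
\sup_{\bz\in\cZ}V(\bz)\le C\sum_{i=1}^K\|h(\cdot|\bz_i)\|_*^2
\]
for all $\mathbf w\in\R^n$ and all $(\lambda,\bz_1,\dots,\bz_K)$ in a neighborhood of $(\lambda^*,\bt_1,\dots,\bt_K)$.
\end{lemma}

\begin{proof}
Suppose not, and consider the set of $(\mathbf w,\lambda,\bz_1,\dots,\bz_K,\bz,\omega)$ satisfying
\begin{equation}\label{bad}
\sum_i\|h(\cdot|\bz_i)\|_*^2<\omega\,V(\bz).
\end{equation}
By homogeneity in $\mathbf w$ and compactness, its closure contains a point $(\mathbf w^*,\lambda^*,\bt_1,\dots,\bt_K,\bz^*,0)$. Both sides of \eqref{bad} are finite sums of Gaussian integrals and are real analytic near this point, so the set is semianalytic there.

The curve selection lemma \citep{Loj} states that every point in the closure of a semianalytic set is the value at $\eps=0$ of a real analytic curve that lies in the set for small $\eps>0$. Take such a curve, and regard all the variables as functions of $\eps$. In particular, $\omega\to0$ as $\eps\to0$.

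Define $e_g$ and $\Phi$ as in Lemma~\ref{algebra}, with $s_g=\sigma_g^2/2$, and put $\Phi_S=\sum_{g\in S}w_ge_g$. These are analytic functions, and
\begin{equation}\label{laplace}
\int e^{\tau y}h_S(y|\bz)\,dy=\Phi_S(\tau,\tau\bz).
\end{equation}
Each coefficient in the expansion of $\Phi_S$ in powers of $\eps$ is a polynomial in $(\tau,\bzeta)$ times $e_S^*$, the common value of $e_g$ at $\eps=0$ for $g\in S$. By \eqref{bad}, some $\Phi_S$ is nonzero. Let $\nu$ be the lowest power of $\eps$ that occurs in any $\Phi_S$. Then
\[
\Phi=\eps^\nu\Phi_0+O(\eps^{\nu+1}),\qquad\Phi_0=\sum_SP_S\,e_S^*,
\]
with polynomials $P_S$ that are not all zero.

We have $\Phi_0\ne0$. Indeed, for almost every $\bz$, the exponents of the $e_S^*(\tau,\tau\bz)$ are distinct polynomials in $\tau$ without constant term, and the nonzero $P_S$ remain nonzero on this line. One term then dominates the others as $\tau\to\infty$.

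By \eqref{laplace} and uniqueness of the Laplace transform, the Taylor coefficients in $\eps$ of $h_S(y|\bz(\eps))$ of order below $\nu$ vanish. Let $\mu_S$ be the mean of $\psi_S(\cdot|\bz(\eps))$ at $\eps=0$. For each $j$ and all small $\eps$,
\[
\Big|\frac{d^j}{d\eps^j}h_S(y|\bz(\eps))\Big|\le C_j\exp\Big\{-\frac{2(y-\mu_S)^2}{5\sigma_S^2}\Big\},\qquad
\frac1{\psi_S(y|\bz(\eps))}\le C\exp\Big\{\frac{3(y-\mu_S)^2}{4\sigma_S^2}\Big\}.
\]
Since $4/5>3/4$, Taylor's theorem gives $V(\bz(\eps))=O(\eps^{2\nu})$.

The same argument at $\bz_i(\eps)$ shows that $\eps^{-\nu}h(\cdot|\bz_i(\eps))$ converges in $L^2$ to a function whose Laplace transform is $\Phi_0(\tau,\tau\bt_i)$. Divide \eqref{bad} by $\eps^{2\nu}$ and let $\eps\to0$. Each of these limits has $\|\cdot\|_*$ equal to zero, and is therefore zero. Hence $\Phi_0(\tau,\tau\bt_i)=0$ for all $i$, which contradicts Lemma~\ref{algebra}.
\end{proof}

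\begin{proof}[Proof of Theorem~\ref{key}]
If the theorem fails, there is a sequence of values of $(\mathbf w,\lambda,\bz_1,\dots,\bz_K)$ along which $\bz_i\to\bt_i$, $\sup_\cZ\chi>0$, and
\begin{equation}\label{seq}
\sum_i\|h(\cdot|\bz_i)\|_*^2=o\Big(\sup_\cZ\chi\Big).
\end{equation}
We suppress the index of the sequence and pass to subsequences freely. The plan is to replace the regression coefficients by a convergent sequence and apply Lemma~\ref{local}.

We may assume that the variances converge. We may also assume that each $|\bx_i^T(\bbeta_g-\bbeta_{g'})|$ either stays bounded or tends to infinity. Write $g\sim_ig'$ in the first case. This is an equivalence relation for each $i$.

For $Z=(\bz_1,\dots,\bz_K)$, let $\mathbf A(Z)$ be the linear map
\[
\bB=(\bB_1,\dots,\bB_n)\ \longmapsto\ \big(\bx_i^T(\bB_g-\bB_{g'})\big)_{i\le K,\ g\sim_ig'} ,
\]
and put $Z^*=(\bt_1,\dots,\bt_K)$. Since $Z^*$ is generic, every minor of $\mathbf A(Z)$ that vanishes at $Z^*$ vanishes identically. The rank of $\mathbf A(Z)$ is thus constant near $Z^*$. Consequently, its Moore--Penrose inverse and the orthogonal projection $\Pi(Z)$ onto its kernel are continuous there. With $\bbeta=(\bbeta_1,\dots,\bbeta_n)$, the vector $\mathbf A(Z)\bbeta$ is bounded. So $\bb=\bbeta-\Pi(Z)\bbeta$ is bounded, and we may assume that $\bb\to\bb^*$.

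Call $g$ and $g'$ \emph{tied} if $\bB_g=\bB_{g'}$ for all $\bB\in\ker\mathbf A(Z^*)$. The same equality then holds on $\ker\mathbf A(Z)$ for $Z$ near $Z^*$, because the rank of $\mathbf A(Z)$ with the rows of $\bB\mapsto\bB_g-\bB_{g'}$ appended is also locally constant. By avoiding finitely many proper affine subspaces, choose $\bB^*\in\ker\mathbf A(Z^*)$ so that $\bB^*_g+\bb^*_g\ne\bB^*_{g'}+\bb^*_{g'}$ whenever $g$ and $g'$ are not tied. Put
\[
\tilde\bbeta=\Pi(Z)\bB^*+\bb\ \longrightarrow\ \bB^*+\bb^*,
\]
and let $\tilde h$ be $h$ with $\bbeta$ replaced by $\tilde\bbeta$. Let $\lambda^*$ consist of $\bB^*+\bb^*$ and the limiting variances, and form its blocks.

Two indices in the same block are tied, so that
\[
\bbeta_g-\bbeta_{g'}=\bb_g-\bb_{g'}=\tilde\bbeta_g-\tilde\bbeta_{g'}.
\]
Hence $V$ is the same for $h$ and $\tilde h$, and every class of $\sim_i$ is a union of blocks. Rescale $\mathbf w$ so that $\sup_\cZ V=1$. By \eqref{chiV} and \eqref{seq}, $\|h(\cdot|\bz_i)\|_*\to0$ for every $i$.

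Fix $i$ and evaluate all functions at $\bz_i$. By the Cauchy--Schwarz inequality,
\[
\int_Y|h_S|\,dy\le\Big(\int_Y\psi_S\,dy\Big)^{1/2}\qquad\text{for every Borel set }Y\subset\R .
\]
If $S$ and $S'$ lie in different classes of $\sim_i$, the distance between the means of $\psi_S$ and $\psi_{S'}$ tends to infinity. Therefore
\[
\iint h_S(y)\,h_{S'}(y')\,(\kappa*\kappa)(y-y')\,dy\,dy'\to0 .
\]
For a class $E$ of $\sim_i$, put $h_E=\sum_{S\subset E}h_S$. It follows that $\sum_E\|h_E\|_*^2=\|h\|_*^2+o(1)\to0$.

Since $\tilde\bbeta-\bbeta\in\ker\mathbf A(Z)$, the number $\bx_i^T(\tilde\bbeta_g-\bbeta_g)$ is the same for all $g\in E$. Thus $\tilde h_E$ is a translate of $h_E$ and has the same norm. We conclude that $\|\tilde h(\cdot|\bz_i)\|_*\to0$ for every $i$, while $\sup_\cZ V=1$. This contradicts Lemma~\ref{local}.
\end{proof}

For the lower bounds, put $d=p+1$, $L=(d+1)G$ and $A_m=\binom{m+d}{d}$. Let $R_m$ be the rank, for general $\bb_1,\dots,\bb_G\in\R^d$, of the linear map that sends a polynomial of degree at most $m$ in $d$ variables to its values and gradients at these points. We use the following theorem; see \citet{BO} for an exposition.

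\begin{theorem}[\citealp{AH}]\label{ah}
We have $R_m=\min(L,A_m)$, with the following exceptions. If $m=2$ and $2\le G\le d$, then $R_m=L-G(G-1)/2$. If $(d,m,G)$ is $(2,4,5)$, $(3,4,9)$, $(4,3,7)$ or $(4,4,14)$, then $R_m=\min(L,A_m)-1$.
\end{theorem}

The next lemma rests on moment matching, as do the lower bounds of \citet{HK} for mixtures without covariates.

\begin{lemma}\label{lower}
Let $\cT\subset\R^p$ be finite, and let $K_m\le|\cT|$ be the rank of the map that evaluates polynomials of degree at most $m$ on $\cT$. Suppose that
\begin{equation}\label{rankcond}
K_m<R_m-A_{m-1}
\end{equation}
for some $m\ge1$, or that $|\cT|\le2p$, in which case put $m=1$. Then the following hold for almost every $\bz_0\in\R^p$.
\begin{enumerate}
\item[(i)] For every $\omega>0$, there are $\btheta\in\Theta$ and $\bv\in\R^q$ with
\[
\max_{\bt\in\cT}\bv^T\bI(\bt,\btheta)\bv<\omega\,\bv^T\bI(\bz_0,\btheta)\bv .
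\]
\item[(ii)] There are $c,C>0$ such that, for all small $\eps>0$, two values in $\Theta$ give densities with $H^2\le C\eps^{2m+2}$ at every point of $\cT$ and $H^2\ge c\,\eps^{2m}$ at $\bz_0$.
\end{enumerate}
Every deficient set satisfies the hypothesis.
\end{lemma}

\begin{proof}
All clusters will have the same variance $\sigma^2$, with $\underline\sigma<\sigma<\overline\sigma$.

Assume \eqref{rankcond}. For $\pi_g>0$ and $\bb_g\in\R^d$, consider the forms $M_j(\bx)=\sum_g\pi_g(\bx^T\bb_g)^j$ and the polynomial maps
\[
\Lambda:(\boldsymbol\pi,\bb)\mapsto(M_0,\dots,M_m),\qquad
\Lambda':(\boldsymbol\pi,\bb)\mapsto\big(M_0,\dots,M_{m-1},(M_m(1,\bt))_{\bt\in\cT}\big).
\]
Up to nonzero row and column factors, the Jacobian of $\Lambda$ consists of the values and gradients at the $\bb_g$ of the monomials of degree at most $m$. Its maximal rank is thus $R_m$. The rank of $\Lambda'$ is at most $A_{m-1}+K_m<R_m$.

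Both maps have maximal rank on an open dense set that is invariant under rescaling $\boldsymbol\pi$. Pick a point of this set with $\sum_g\pi_g=1$ and all $\pi_g>\pi_0$. By the constant rank theorem, the level set of $\Lambda'$ through it is locally a manifold. Its tangent space has larger dimension than the kernel of the Jacobian of $\Lambda$. So there is a smooth curve $(\boldsymbol\pi(s),\bb(s))$ through the point at $s=0$, along which $\Lambda'$ is constant and for which $T=dM_m/ds|_{s=0}$ is a nonzero form. Since $M_0$ is constant, the proportions still sum to one.

Take any $\bz_0$ with $T(1,\bz_0)\ne0$. Let $\btheta(s,\eps)$ have proportions $\pi_g(s)$ and coefficients $\eps\bb_g(s)$. It lies in $\Theta$ for small $s$. With $\varphi=\phi(\cdot|0,\sigma^2)$,
\[
f_{\btheta(s,\eps)}(y|\bz)=\sum_{j=0}^m\frac{(-\eps)^j}{j!}M_j(\bx;s)\,\varphi^{(j)}(y)+O\big(\eps^{m+1}\varphi(y)e^{C|y|}\big).
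\]
The same expansion holds after differentiation in $s$. Also, $f_{\btheta(s,\eps)}\to\varphi$ as $\eps\to0$, and $f_{\btheta(s,\eps)}\ge c\,\varphi(y)e^{-C|y|}$.

At $\btheta=\btheta(0,\eps)$ and $\bv=\partial\btheta/\partial s$, the quantity $\bv^T\bI(\bz,\btheta)\bv$ is therefore $O(\eps^{2m+2})$ on $\cT$ and of exact order $\eps^{2m}$ at $\bz_0$. This proves (i). For (ii), fix a small $s$ with $M_m(1,\bz_0;s)\ne M_m(1,\bz_0;0)$ and compare $\btheta(s,\eps)$ with $\btheta(0,\eps)$.

Now assume $|\cT|\le2p$. We use the classical switching construction \citep[see][]{MPS,Dym}. Split $\cT$ into two sets of at most $p$ points. This gives nonzero $\bb,\bb'\in\R^{p+1}$ with $(\bx^T\bb)(\bx^T\bb')=0$ on $\cT$. Take $\bz_0$ at which the product is nonzero. Let all proportions be $1/G$, and let $\bbeta_g=\mathbf0$ for $g\ge3$. Along the curve $(\bbeta_1,\bbeta_2)=(s\bb',\bb-s\bb')$, the derivative of the density at $s=0$ is
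\[
G^{-1}(\bx^T\bb')\{\varphi'(y-\bx^T\bb)-\varphi'(y)\}.
\]
It vanishes on $\cT$ but not at $\bz_0$, which proves (i). The choices $(\bbeta_1,\bbeta_2)=(\mathbf0,\bb+\bb')$ and $(\bbeta_1,\bbeta_2)=(\bb,\bb')$ give equal densities on $\cT$ and different densities at $\bz_0$, which proves (ii).

It remains to derive \eqref{rankcond} from (D1) or (D3). Under (D3), Theorem~\ref{ah} gives $R_2=A_2$, while $K_2<\binom{p+2}{2}=A_2-A_1$.

Under (D1), let $m$ be the least integer with $A_m>L/2$. Then $m\ge2$, because $A_1=d+1\le L/2$. Since $A_m\ge\{(m+d)/d\}^d$, we have
\[
A_m-A_{m-1}=\frac{d\,A_m}{m+d}\ge A_m^{\gamma}\ge(L/2)^{\gamma},\qquad L-A_{m-1}\ge L/2\ge(L/2)^\gamma .
\]
By Theorem~\ref{ah}, $R_m-A_{m-1}\ge(L/2)^\gamma-1$, except possibly when $m=2$ and $2\le G\le d$. In that case,
\[
R_2-A_1=\frac L2-1+\frac{(G-2)(d-G)}2\ge(L/2)^\gamma-1
\]
as well. So (D1) implies \eqref{rankcond}.
\end{proof}

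\begin{proof}[Proof of Theorem~\ref{support}]
Part (a) follows from Lemma~\ref{lower}(i), with $\bz_0\in\cZ$ and with $\xi'$ concentrated at $\bz_0$.

For Part (b), fix $\btheta\in\Theta$ and $\bv\in\R^q$. Apply Theorem~\ref{key}, with $n=2G$ and $J=[\underline\sigma^2/2,2\overline\sigma^2]$, to $h=(f_{\btheta+s\bv}-f_{\btheta})/s$, and let $s\to0$. Then $h$ tends to the directional derivative $\dot f$, both pointwise and in $L^2$. The denominator in $\chi$ tends to $2\sum_{g\le G}\phi_g\le2f_{\btheta}/\pi_0$. By Fatou's lemma and the bound $f_{\btheta}\le1/\underline\sigma$,
\[
\frac{\pi_0}2\,\bv^T\bI(\bz,\btheta)\bv\le C\sum_i\|\dot f(\cdot|\bz_i)\|_2^2\le\frac C{\underline\sigma}\sum_i\bv^T\bI(\bz_i,\btheta)\bv .
\]
Thus, for a constant $C'$,
\begin{equation}\label{loewner}
\bI(\bz,\btheta)\le C'\sum_{i=1}^K\bI(\bz_i,\btheta)\qquad\text{for all }\bz\in\cZ,\ \btheta\in\Theta\text{ and }\|\bz_i-\bt_i\|\le\eps_0 .
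\end{equation}
Taking $\bz_i=\bt_i$ and averaging over $\bz$ according to $\xi'$ gives $\eff(\xi)\ge\min_i\xi_i/C'>0$.

Parts (a) and (b) show that
\[
\max\big[2p+1,\ \{(p+2)G/2\}^\gamma-1\big]\le K^*(p,G)\le e\{(2p+6)G\}^\gamma+1 .
\]
Since $(p+2)^{1/(p+1)}\le2$, both sides are of order $pG^\gamma$ with absolute constants.

The upper bound in \eqref{asymp} is immediate from (b). For the lower bound, let $m$ be the largest integer with $A_m\le L$. As $G\to\infty$, we have $m\to\infty$ and $m^{p+1}/(p+1)!\sim L$. By Theorem~\ref{ah} and Lemma~\ref{lower},
\[
K^*(p,G)\ge A_m-A_{m-1}\sim\frac{m^p}{p!}\sim c_pL^\gamma .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{risk}]
For Part (a), use Lemma~\ref{lower}(ii) with $\bz_0\in\cZ$ and $\eps=c'k^{-1/(2m+2)}$. If $c'$ is small, the squared Hellinger distance between the two joint distributions of the $k$ responses is at most $1/4$. Their total variation distance is then at most $1/2$. Le Cam's two-point bound gives $\mathcal R_k\ge c''\eps^{2m}$, as required.

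For Part (b), let $\bz_1,\dots,\bz_k$ be the covariate values. We use a minimum kernel distance estimator, of the kind studied for regression by \citet{AG}. Choose $\hat\btheta$ from a countable dense subset of $\Theta$ so that it minimizes
\[
Q(\btheta')=\frac1k\sum_{j=1}^k\big\|f_{\btheta'}(\cdot|\bz_j)*\kappa-\kappa(\cdot-y_j)\big\|_2^2
\]
over $\Theta$ to within $1/k$. Put $h=f_{\hat\btheta}-f_{\btheta}$ and $\Delta^2=k^{-1}\sum_j\|h(\cdot|\bz_j)\|_*^2$. Arrange the covariate values into $r$ tuples, each with one point from every group, and average \eqref{keyineq} over the tuples. This gives
\begin{equation}\label{HD}
\sup_{\bz\in\cZ}H^2\big(f_{\hat\btheta}(\cdot|\bz),f_{\btheta}(\cdot|\bz)\big)\le\frac1{\pi_0}\sup_{\cZ}\chi\le\frac{CK}{\pi_0}\Delta^2 .
\end{equation}
It remains to show that $\mathbb E_{\btheta}\Delta^2=O(1/k)$, uniformly in $\btheta$ and in the covariate values.

Let $F(\bz,y)=\{h(\cdot|\bz)*\kappa*\kappa\}(y)$. Expanding $Q(\hat\btheta)\le Q(\btheta)+1/k$ yields
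\begin{equation}\label{basic}
\Delta^2\le\frac2k\sum_{j=1}^k\Big\{F(\bz_j,y_j)-\int F(\bz_j,y)f_{\btheta}(y|\bz_j)\,dy\Big\}+\frac1k .
\end{equation}
By the Cauchy--Schwarz inequality and \eqref{HD},
\[
|F(\bz,y)|\le\|h(\cdot|\bz)\|_1\le\{2G\chi(\bz)\}^{1/2}\le C_1\Delta\qquad\text{on }\cZ\times\R .
\]
So, when $\Delta>0$, the function $F/\Delta$ belongs to the class $\mathcal F$ of all functions
\[
(\bz,y)\mapsto\sum_{g=1}^{2G}w_g\exp\{-s_g(y-\bx^T\bbeta_g)^2\}
\]
that are bounded by $C_1$ in absolute value on $\cZ\times\R$.

These functions are computed from finitely many real parameters by a fixed number of arithmetic operations and exponentials. Every such class has finite pseudo-dimension \citep[Theorem 8.14]{AB}. For a uniformly bounded class of finite pseudo-dimension and independent observations, not necessarily identically distributed, the variable
\[
U=\sup_{F'\in\mathcal F}\Big|\frac1k\sum_j\{F'(\bz_j,y_j)-\mathbb E F'(\bz_j,y_j)\}\Big|
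\]
satisfies $\mathbb EU^2\le C_2/k$. Here $C_2$ depends only on the uniform bound and the pseudo-dimension \citep[Sections 4 and 7]{Pollard}. By \eqref{basic}, $\Delta^2\le2\Delta U+1/k$, and hence $\Delta^2\le4U^2+2/k$. Taking expectations completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{subdata}]
Passing from $\bz_j$ to $\bu_j$ changes each $\bbeta_g$ by an invertible linear map that depends only on the covariates. This preserves $\Theta$, the family of conditional densities, and all Loewner comparisons. We may therefore use the $\bu_j$ as covariates and take $\cZ$ to be the unit ball, which contains all of them.

Let $\boldsymbol\mu$ and $\boldsymbol\Sigma$ be the mean and covariance matrix of $\bz_j$. Put $\bfeta_j=\boldsymbol\Sigma^{-1/2}(\bz_j-\boldsymbol\mu)$ and $s_N=\sqrt{2\log N}$. The sample moments are consistent, and $\max_j\|\bfeta_j\|/s_N\to1$ in probability. Hence
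\begin{equation}\label{scale}
\max_j\|\bu_j-\bfeta_j/s_N\|\to0\quad\text{in probability}.
\end{equation}
For a fixed $\bt$ with $\|\bt\|<\rho$, we have $P(\|\bfeta_j-s_N\bt\|\le1)\ge N^{-\|\bt\|^2-o(1)}$. The number of such $j$ is binomial, with a mean of larger order than $N^{1-\rho^2}$. Thus, for every $\eps>0$,
\begin{equation}\label{fill}
P(\text{at least }k\text{ of the }\bu_j\text{ lie within }\eps\text{ of }\bt)\to1 .
\end{equation}

For Part (a), the targets are almost surely generic. By \eqref{fill}, with probability tending to one, every selected $\bu_j$ lies within $\eps_0$ of its target. On this event, summing \eqref{loewner} over $r$ tuples gives $r\bI(\bu,\btheta)\le C'\bI(\bdelta^*,\btheta)$ for all $\bu\in\cZ$ and $\btheta\in\Theta$. Summing over the $k=Kr$ points of any $\bdelta$ then gives
\[
\bI(\bdelta,\btheta)\le KC'\,\bI(\bdelta^*,\btheta).
\]
On the same event, the risk bound holds for the estimator in the proof of Theorem~\ref{risk}(b).

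For Part (b), fix $\omega>0$, and take $\bz_0$, $\btheta$ and $\bv$ from Lemma~\ref{lower}(i), with $\|\bz_0\|<\rho$. Let $\bdelta'$ consist of the $k$ points $\bu_j$ nearest to $\bz_0$. The function $\bu\mapsto\bv^T\bI(\bu,\btheta)\bv$ is continuous. By \eqref{fill} and the assumption on $\bdelta$,
\[
\bv^T\bI(\bdelta,\btheta)\bv<\omega\,\bv^T\bI(\bdelta',\btheta)\bv
\]
with probability tending to one. On this event $\eff(\bdelta)<\omega$, so $\eff(\bdelta)\to0$ in probability.

Finally, every point chosen by IBOSS is among the $k$ largest or the $k$ smallest in some covariate $l$. Let $\mathbf a_l$ be the $l$th column of $\boldsymbol\Sigma^{1/2}$, scaled to unit length. For fixed $k$, such a point has $\mathbf a_l^T\bfeta_j/s_N=\pm1+o_P(1)$, while $\|\bfeta_j\|/s_N\le1+o_P(1)$. By \eqref{scale}, it follows that $\bu_j=\pm\mathbf a_l+o_P(1)$. The set $\{\pm\mathbf a_1,\dots,\pm\mathbf a_p\}$ is deficient by (D2).
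\end{proof}

\begin{thebibliography}{99}

\bibitem[Alexander and Hirschowitz(1995)]{AH}
Alexander, J. and Hirschowitz, A. (1995). Polynomial interpolation in several variables. \emph{Journal of Algebraic Geometry} 4, 201--222.

\bibitem[Alquier and Gerber(2024)]{AG}
Alquier, P. and Gerber, M. (2024). Universal robust regression via maximum mean discrepancy. \emph{Biometrika} 111, 71--92.

\bibitem[Anthony and Bartlett(1999)]{AB}
Anthony, M. and Bartlett, P. L. (1999). \emph{Neural Network Learning: Theoretical Foundations}. Cambridge University Press.

\bibitem[Balan et~al.(2025)]{BHS}
Balan, R., Haghani, N. and Singh, M. (2025). Permutation-invariant representations with applications to graph deep learning. \emph{Applied and Computational Harmonic Analysis}.

\bibitem[Braess and Dette(2007)]{BD}
Braess, D. and Dette, H. (2007). On the number of support points of maximin and Bayesian optimal designs. \emph{Annals of Statistics} 35, 772--792.

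\bibitem[Brambilla and Ottaviani(2008)]{BO}
Brambilla, M. C. and Ottaviani, G. (2008). On the Alexander--Hirschowitz theorem. \emph{Journal of Pure and Applied Algebra} 212, 1229--1251.

\bibitem[de~Boor and Ron(1990)]{dBR}
de Boor, C. and Ron, A. (1990). On multivariate polynomial interpolation. \emph{Constructive Approximation} 6, 287--302.

\bibitem[Do et~al.(2022)]{DDN}
Do, D., Do, L. and Nguyen, X. (2022). Strong identifiability and parameter learning in regression with heterogeneous response. arXiv:2212.04091.

\bibitem[Doss et~al.(2023)]{Doss}
Doss, N., Wu, Y., Yang, P. and Zhou, H. H. (2023). Optimal estimation of high-dimensional Gaussian location mixtures. \emph{Annals of Statistics} 51, 62--95.

\bibitem[Dym et~al.(2025)]{Dym}
Dym, N., Wellershoff, M., Tsoukanis, E., Levy, D. and Balan, R. (2025). Quantitative bounds for sorting-based permutation-invariant embeddings. arXiv:2510.22186.

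\bibitem[Ein et~al.(1995)]{EKL}
Ein, L., K\"uchle, O. and Lazarsfeld, R. (1995). Local positivity of ample line bundles. \emph{Journal of Differential Geometry} 42, 193--219.

\bibitem[Forbes et~al.(2018)]{FGS}
Forbes, M. A., Ghosh, S. and Saxena, N. (2018). Towards blackbox identity testing of log-variate circuits. \emph{Proceedings of ICALP 2018}.

\bibitem[Heinrich and Kahn(2018)]{HK}
Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. \emph{Annals of Statistics} 46, 2844--2870.

\bibitem[Hennig(2000)]{Hennig}
Hennig, C. (2000). Identifiability of models for clusterwise linear regression. \emph{Journal of Classification} 17, 273--296.

\bibitem[Ho and Nguyen(2019)]{HN}
Ho, N. and Nguyen, X. (2019). Singularity structures and impacts on parameter estimation in finite mixtures of distributions. \emph{SIAM Journal on Mathematics of Data Science} 1, 730--758.

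\bibitem[Kiefer and Wolfowitz(1960)]{KW}
Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. \emph{Canadian Journal of Mathematics} 12, 363--366.

\bibitem[Lester and S{\o}rensen(2026)]{LS}
Lester, C. G. and S{\o}rensen, R. H. (2026). How many sorted projections determine any $n$ points in $k$ dimensions? arXiv:2611.06470.

\bibitem[Liu et~al.(2023)]{LSY}
Liu, Y., Stufken, J. and Yang, M. (2023). Information-based optimal subdata selection for clusterwise linear regression. arXiv:2309.00720.

\bibitem[{\L}ojasiewicz(1965)]{Loj}
{\L}ojasiewicz, S. (1965). \emph{Ensembles semi-analytiques}. Lecture notes, IHES, Bures-sur-Yvette.

\bibitem[Matou\v{s}ek et~al.(2008)]{MPS}
Matou\v{s}ek, J., P\v{r}\'{\i}v\v{e}tiv\'{y}, A. and \v{S}kovro\v{n}, P. (2008). How many points can be reconstructed from $k$ projections? \emph{SIAM Journal on Discrete Mathematics} 22, 1605--1623.

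\bibitem[Pollard(1990)]{Pollard}
Pollard, D. (1990). \emph{Empirical Processes: Theory and Applications}. Institute of Mathematical Statistics.

\bibitem[Sontag(2002)]{Sontag}
Sontag, E. D. (2002). For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. \emph{Journal of Nonlinear Science} 12, 553--583.

\bibitem[Wang et~al.(2019)]{WYS}
Wang, H., Yang, M. and Stufken, J. (2019). Information-based optimal subdata selection for big data linear regression. \emph{Journal of the American Statistical Association} 114, 393--405.

\bibitem[Yang et~al.(2026)]{YZS}
Yang, M., Zheng, W., Stufken, J., Chang, M.-C., Tian, T. and Wang, X. (2026). Nearly optimal subdata selection. arXiv:2604.23930.

\end{thebibliography}
\end{document}
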